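\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{df}{Definition}

\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Minimax rates under every order of exogeneity for H\"older regression with strongly mixing functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

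\begin{document}
\maketitle

\begin{abstract}
Call a regression model exogenous of order $k$ if each error has mean zero given the current covariate and any $k-1$ earlier ones. Order one merely defines the regression function. Order two is used in recent work on local linear estimation with dependent functional data. We find the pointwise minimax rate for every order $k\le\infty$, up to constants that do not depend on $k$. The assumptions are bounded or Laplace errors, a H\"older exponent $b\le1$, strong mixing at an arithmetic rate $a>1$, and joint small ball probabilities at most a multiple of $\phi^{1+\kappa}$, where $\phi$ is the marginal one and $0\le\kappa\le1$. Every fixed finite order has the same rate as order one, whereas infinite order can be polynomially faster. For covariates of fractal order there is a range in between, where order $k$ multiplies the sample size by $k^{4/a}$. For these covariates we also find exactly which pairs $(a,\kappa)$ permit the independent-data rate. Both the estimator and the least favourable processes are built from the polynomial approximation of the Boolean OR function.

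\medskip
\noindent\textbf{Keywords:} Exogeneity; Minimax lower bound; Almost complete convergence; Functional data; Mixing; Approximate degree.

\medskip
\noindent\textbf{MSC2020:} 62G08, 62C20, 62R10, 62M10.
\end{abstract}

\section{Introduction}

The accuracy of nonparametric regression on a functional covariate is governed by the probability $\phi(h)$ that the covariate falls within distance $h$ of the point of interest \citep{ferraty}. For independent data and a $b$-H\"older regression function, local constant and local linear estimators converge almost completely at the rate $h^b+\{\ln n/(n\phi(h))\}^{1/2}$ \citep{ferraty,barrientos}. Lower bounds for independent data were studied by \cite{mas}.

Results for mixing data usually involve two exponents: the rate $a$ at which the mixing coefficients decay, and a number $\kappa$ such that two covariates fall in the same small ball with probability $O(\phi(h)^{1+\kappa})$. In finite dimension, the kernel bounds of \cite{johannes} reach the independent-data rate under a condition of the form $\kappa(a-1)>1$. The functional local linear estimator was treated by \cite{leulmi} and then by \cite{mt}, hereafter MT, who allow heterogeneous distributions and take $a>3$ and $\kappa>1/2$.

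MT point out that dependence raises a further issue. A local linear weight involves two covariates, so the usual condition $E(\epsilon_i\mid\chi_i)=0$ no longer centres the weighted errors. They therefore assume that each error is independent of each of the other covariates, and their proofs use the identity $E(\epsilon_i\mid\chi_i,\chi_j)=0$. This identity is the second step of a hierarchy in which the error is centred given any $k$ covariates. The hierarchy ends at strict exogeneity. We ask what each step is worth to the best possible estimator.

We answer this question for bounded or Laplace errors, $b\le1$, $a>1$, $0\le\kappa\le1$, and any positive small ball function that vanishes at zero. The minimax rate balances $h^{2b}$ against $V_k(h)/n$, with $V_k$ given by \eqref{eq:V} below. For almost complete convergence, $n$ is replaced by $n/\ln n$. Three conclusions follow.

First, no fixed finite order improves on order one. This remains true when each error is fully independent of the $k$ covariates and has a known Laplace law.

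Second, infinite order can improve the exponent, and the transition takes place when $k$ is a power of $n$. For example, take Wiener covariates, a Lipschitz function of two principal scores, $a=2$ and $\kappa=1/2$. At a fixed high confidence level, the minimax rate is
\[
\max\{n^{-1/4},\,(nk^2)^{-2/9}\}.
\]
So the independent-data rate $n^{-1/4}$ is available exactly when $k$ is at least of order $n^{1/16}$.

Third, we can say how far the results of MT can be improved. Their rate contains a loss due to dependence. For our error classes, that loss can be avoided throughout their range of $(a,\kappa)$, with exogeneity of order one only. On the other hand, in the two-score Wiener example the corner $(a,\kappa)=(3,1/2)$ of their range is critical at every finite order: if either coordinate is lowered, no estimator has the independent-data rate. Under strict exogeneity the corner is not critical.

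Section \ref{sec2} introduces the model and the estimator. Section \ref{sec3} lists the assumptions and states the rates, Section \ref{sec4} works them out for Wiener processes, and Section \ref{sec5} concludes. Appendix A contains the auxiliary results and Appendix B the main proofs. Appendix C discusses related work and the origin of our tools.

\section{Model and estimation}\label{sec2}

Let $(\F,d)$ be a semimetric (that is, pseudometric) space with its Borel sets. We observe the first $n$ terms of a sequence $(Y_i,\chi_i)_{i\in\N}$ in $\R\times\F$ such that
\[
Y_i=m(\chi_i)+\epsilon_i ,
\]
and we estimate $m(x)$ at a fixed $x\in\F$. The generalized model of MT is covered by reading $Y_i$ as their transformed response $\varphi(Y_i)$. The sequence need not be stationary. Write $[i]=\{1,\dots,i\}$.

\begin{df}[Order of exogeneity]
Let $k\in\N\cup\{\infty\}$. The model is \emph{exogenous of order $k$} if
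\[
E(\epsilon_i\mid\chi_j,\ j\in J)=0\quad\text{whenever } i\in J\subseteq[i] \text{ and } \#J\le k.
\]
\end{df}

Only present and past covariates enter, so a response may feed back into later covariates, as it does in forecasting. Order $k$ says that no choice of $k-1$ additional lags changes the best predictor.

Let $B(x,r)$ be the closed ball of radius $r$ about $x$. Fix a probability measure $\mu$ on $\F$ such that $\phi(r)=\mu(B(x,r))$ is positive for $r>0$ and tends to zero with $r$. Fix also
\[
a>1,\qquad 0<b\le1,\qquad 0\le\kappa\le1,\qquad \Lambda\ge2 .
\]
For $0<h\le1$, put
\begin{equation}\label{eq:V}
\begin{split}
w_k(h)&=\min\bigl\{1,\ \max\bigl(h^b,\,k^2\phi(h)^\kappa\bigr)\bigr\},\\
V_k(h)&=\max\bigl\{\phi(h)^{-1},\ \phi(h)^{-(1-\kappa)(1+1/a)}\,w_k(h)^{-2/a}\bigr\},
\end{split}
\end{equation}
with $w_\infty=1$.

Our estimator discounts repeated visits to $B(x,h)$ that occur close together in time. Divide $\N$ into consecutive \emph{blocks} of length
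\begin{equation}\label{eq:ell}
\ell=\Bigl\lceil\frac{w_k(h)}{2\Lambda^2\phi(h)^{\kappa}}\Bigr\rceil .
\end{equation}
Let $I_i=1\{\chi_i\in B(x,h)\}$, and let $T_i$ be the sum of $I_j$ over the indices $j<i$ in the block of $i$. For finite $k$, set $q=\lceil k/2\rceil$ and define $\Pi_k$ on $[0,k^2]$ by
\[
\Pi_k(k^2\sin^2\vartheta)=\Bigl(\frac{\sin q\vartheta}{q\sin\vartheta}\Bigr)^4\quad(0<\vartheta\le\pi/2),\qquad \Pi_k(0)=1 .
\]
The weight of observation $i$ is
\begin{equation}\label{eq:W}
W_i=\begin{cases}I_i\,\Pi_k(T_i),&\text{if }\ell\le k^2<\infty,\\ I_i\,1\{T_i=0\},&\text{otherwise.}\end{cases}
\end{equation}
The second rule keeps only the first visit in each block. It looks at up to $\ell$ covariates at once, so it may bias the errors. The first rule imitates it with a polynomial of degree less than $k$, and creates no bias.

Finally, given $R\in\N$, let $M=\lfloor n/(2R\ell)\rfloor$ and take the separated segments
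\[
D_r=\{(2r-2)M\ell+1,\dots,(2r-1)M\ell\},\qquad r\in[R].
\]
With the convention $0/0=0$, the estimator is
\begin{equation}\label{eq:est}
\hat m=\operatorname{median}(\hat m_1,\dots,\hat m_R),\qquad
\hat m_r=\frac{\sum_{i\in D_r}W_iY_i}{\sum_{i\in D_r}W_i}.
\end{equation}

\section{Asymptotics}\label{sec3}

\subsection{Preliminaries}

\begin{df}[Mixing coefficients]
For $t\in\N$, let $\alpha(t)$ be the supremum of $|P(H\cap H')-P(H)P(H')|$ over all $i$, all events $H$ determined by $(Y_j,\chi_j)_{j\le i}$ and all events $H'$ determined by $(Y_j,\chi_j)_{j\ge i+t}$. Let $\beta(t)$ be the supremum over $i$ of the total variation distance between the joint law of these two families and the product of their laws.
\end{df}

Here $\TV(P,P')=\sup_H|P(H)-P'(H)|$, so $\alpha(t)\le\beta(t)$. We write $\KL$ for the Kullback--Leibler divergence and $P^n$ for the law of the first $n$ observations. Two standard inequalities are needed. If bounded variables $Z,Z'$ depend on groups of observations at least $t$ apart, then
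\begin{equation}\label{eq:cov}
|\cov(Z,Z')|\le4\|Z\|_\infty\|Z'\|_\infty\,\alpha(t)
\end{equation}
\citep[Theorem A.5]{hall}. For any two probability measures,
\begin{equation}\label{eq:BH}
1-\TV(P,P')\ge\tfrac12\exp\{-\KL(P,P')\}
\end{equation}
\citep[Lemma 2.6]{tsybakov}. The left side of \eqref{eq:BH} bounds from below the sum of the two error probabilities of any test.

\begin{df}[The rate]
For $N>0$, let
\[
h_k(N)=\sup\{h\in(0,1]:Nh^{2b}\le V_k(h)\},\qquad \delta_k(N)=h_k(N)^b .
\]
\end{df}

Since $V_k$ is nonincreasing, the defining inequality holds for $h<h_k(N)$ and fails for $h>h_k(N)$. Since $1\le V_k\le V_1<\infty$, we have $\delta_k(N)\ge N^{-1/2}$ for $N\ge1$, and $h_k(N)\to0$ uniformly in $k$ as $N\to\infty$. Moreover, for $t\ge1$ and $k\le k'<\infty$,
\begin{equation}\label{eq:scale}
\delta_k(N/t)\le\sqrt t\,\delta_k(N),\qquad
\delta_{k'}(N)\le\delta_k(N)\le(k'/k)^{2/a}\delta_{k'}(N).
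\end{equation}
For the first inequality, replace $h$ by $t^{-1/(2b)}h$ in the definition. The others follow from it and from $V_{k'}\le V_k\le(k'/k)^{4/a}V_{k'}$.

The letters $c$, $C$ and $N_0$ denote positive constants that may depend on $a,b,\kappa,\Lambda$ and $\phi$, but never on $k$, $n$ or the confidence level. Estimators may use $a,b,\kappa,\Lambda$ and $\phi$.

\subsection{Pointwise rates}

\paragraph{Assumptions} Let $\cP_k$ be the set of laws of $(Y_i,\chi_i)_{i\in\N}$ that satisfy the following conditions.
\begin{enumerate}
\item[\textbf{B1}.] $\Lambda^{-1}\phi(r)\le P(\chi_i\in B(x,r))\le\Lambda\phi(r)$ for all $i$ and $r>0$.
\item[\textbf{B2}.] $|m(u)-m(u')|\le\Lambda d(u,u')^b$ for all $u,u'\in\F$.
\item[\textbf{B3}.] $|\epsilon_i|\le\Lambda$ for all $i$.
\item[\textbf{B4}.] $\alpha(t)\le\Lambda t^{-a}$ for all $t\in\N$.
\item[\textbf{B5}.] $\Psi_{i,j}(r):=P(\chi_i,\chi_j\in B(x,r))\le\Lambda\phi(r)^{1+\kappa}$ for all $i\ne j$ and $r>0$.
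\item[\textbf{B6}.] The model is exogenous of order $k$.
\end{enumerate}

Condition \textbf{B1} allows the kind of heterogeneity found in A1 and A7 of MT. Conditions \textbf{B2} and \textbf{B4} correspond to their A2 and the first part of their A8. Condition \textbf{B5} is the upper bound in their A9, with $\kappa=2p_{1,i,j}$; their lower bound on $\Psi_{i,j}$ is not required. Condition \textbf{B3} takes the place of their moment conditions. It holds, for instance, when a conditional distribution function is estimated. Their remaining conditions involve the kernel, the locating function or the bandwidth of the local linear estimator, and we do not impose them.

To show that the lower bounds do not rest on the weak form of \textbf{B6}, we also consider a class with much more structure. Let $\cL_k$ be the set of laws that satisfy \textbf{B2}, \textbf{B5} and the following two conditions.
\begin{enumerate}
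\item[\textbf{L1}.] Every $\chi_i$ has law $\mu$, $|m|\le1/2$, $\beta(t)\le\Lambda t^{-a}$ for all $t$, and $\Psi_{i,j}(r)\ge\phi(r)^2$ for all $i\ne j$ and $r>0$.
\item[\textbf{L2}.] Every $\epsilon_i$ has density $\frac12e^{-|y|}$ and is independent of $(\chi_j)_{j\in J}$ for every finite $J\subset\N$ with $i\in J$ and $\#J\le k$.
\end{enumerate}
In \textbf{L2} the set $J$ may contain future times. Thus $\cL_k$ obeys the independence assumption of MT when $k\ge2$, and $\cL_\infty$ is strictly exogenous. From now on, $\cC_k$ stands for either $\cP_k$ or $\cL_k$.

\begin{thm}\label{thm1}
There are constants $c,C,N_0$ such that the following hold for all $k\in\N\cup\{\infty\}$, $\tau\ge1$ and $n\ge N_0\tau$.
\begin{enumerate}
\item[(a)] There is an estimator $\hat m$ with
\[
\sup_{P\in\cC_k}P\bigl(|\hat m-m(x)|>C\delta_k(n/\tau)\bigr)\le e^{-2\tau}+C\tau^{1+a}n^{-a}.
\]
For $\cP_k$ one can take \eqref{eq:est} with $h=2h_k(n/\tau)$ and $R=\lceil16\tau\rceil$.
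\item[(b)] For every estimator $\tilde m$ there is a strictly stationary $P\in\cC_k$ with
\[
P\bigl(|\tilde m-m(x)|\ge c\,\delta_k(n/\tau)\bigr)\ge\tfrac14e^{-\tau}.
\]
\end{enumerate}
\end{thm}

For fixed $\tau$, both bounds are of order $\delta_k(n)$. By \eqref{eq:scale},
\[
k^{-2/a}\delta_1(n)\le\delta_k(n)\le\delta_1(n),
\]
so \emph{all fixed finite orders of exogeneity have the same minimax rate}, whatever $\phi$ is.

The least favourable processes explain the form of $V_k$. They place a share $w$ of the visits to $B(x,h)$ in rare bursts, and only the bursts carry information about $m(x)$. Condition \textbf{B5} lets the ball be visited with frequency about $\phi(h)^\kappa/w$ during a burst. A smaller $w$ makes the problem harder, but two things limit it. The bursts must move the mean by $h^b$, which needs $w\gtrsim h^b$. Also, a polynomial of degree $k$ can filter out bursts whose frequency is well above $k^{-2}$, which leads to $w\gtrsim k^2\phi(h)^\kappa$.

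The choice $\tau=\ln n$ gives the minimax almost complete rate, including its logarithm. To attain it, one does not need to know $k$.

\begin{coro}\label{cor1}
There are estimators $\hat m_n^*$, not depending on $k$, such that
\[
\sum_{n\ge3}\ \sup_{k\le\infty}\ \sup_{P\in\cC_k}P\bigl(|\hat m_n^*-m(x)|>C\delta_k(n/\ln n)\bigr)<\infty .
\]
For all estimators $\tilde m_n$ and all orders $k=k_n$,
\[
\sum_{n\ge3}\ \sup_{P\in\cC_k}P\bigl(|\tilde m_n-m(x)|\ge c\,\delta_k(n/\ln n)\bigr)=\infty .
\]
\end{coro}

If $\kappa(a-1)\ge1$, the bound $w_k\ge\phi^\kappa$ gives $V_k=1/\phi$ for every $k$, and the rate is that of independent data. This covers the range $a>3$, $\kappa>1/2$ of MT. Their stochastic term has $\phi(h)^{4p_{\max}-1}$ in place of $\phi(h)$, where $p_{\max}\ge1/2$ comes from their lower bound on $\Psi_{i,j}$. For our classes, this loss is therefore not a feature of the estimation problem.

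The unfavourable law in Theorem \ref{thm1}(b) changes with $n$, whereas MT study one fixed process. The next result shows that the obstruction persists for a fixed process, which is identically distributed but not stationary.

\begin{thm}\label{thm2}
For every $k\in\N\cup\{\infty\}$ and every sequence of estimators $\tilde m_n$, there is a single law $P\in\cC_k$ such that
\[
\limsup_{n\to\infty}P\bigl(|\tilde m_n-m(x)|\ge c\,\delta_k(n)\bigr)\ge\tfrac1{12}.
\]
\end{thm}

The restriction $a>1$ cannot be dropped from Corollary \ref{cor1}. For $0<a\le1$, the worst-case probabilities of an error of fixed size are not summable, even when $k=\infty$; see Remark \ref{rem1} in Appendix A.

\subsection{Uniform rates}

\paragraph{Assumptions} Let $S\subseteq\F$ contain $x$ and satisfy the following conditions.
\begin{enumerate}
\item[\textbf{U1}.] For some $C_S>0$ and all $0<r\le1$, the set $S$ is covered by at most $C_Sr^{-C_S}$ balls of radius $r$ with centres in $S$.
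\item[\textbf{U2}.] For some $\Lambda_0$ with $2\Lambda_0^2\le\Lambda$, we have $\Lambda_0^{-1}\phi(r)\le\mu(B(u,r))\le\Lambda_0\phi(r)$ for all $u\in S$ and $r>0$.
\end{enumerate}
These correspond to H8 and H1 of MT. Let $\cC_k(S)$ consist of the laws in $\cC_k$ for which $\beta(t)\le\Lambda t^{-a}$, and for which \textbf{B1} and \textbf{B5} hold, with the same $\phi$, at every centre $u\in S$. Thus we assume arithmetic $\beta$-mixing where MT assume geometric $\alpha$-mixing. Constants may now depend on $C_S$.

\begin{thm}\label{thm3}
Assume \textup{\textbf{U1}} and \textup{\textbf{U2}}, and let $k\in\N\cup\{\infty\}$. There are estimators $\hat m_n(\cdot)$ with
\[
\sum_{n\ge3}\ \sup_{P\in\cC_k(S)}P\Bigl(\sup_{u\in S}|\hat m_n(u)-m(u)|>C\delta_k(n/\ln n)\Bigr)<\infty .
\]
If $C$ is replaced by a small enough $c>0$, the series diverges for all estimators.
\end{thm}

\section{Application to Wiener processes}\label{sec4}

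Let $\mu$ be the Wiener measure on $\F=L^2[0,1]$, with Karhunen--Lo\`eve eigenfunctions $e_1,e_2,\dots$. Take the PCA semimetric $d(u,u')^2=\sum_{j\le\theta}\langle u-u',e_j\rangle^2$, where $\theta\in\N$. The first $\theta$ scores have a positive continuous density, so $\phi(h)\asymp h^\theta$ at every $x$. In the class $\cL_k$ each covariate is then a Wiener process, although the sequence need not be jointly Gaussian. The next corollary applies to this design and to any other of fractal order.

\begin{coro}\label{cor2}
Suppose that $\phi(h)\asymp h^\theta$ on $(0,1]$ for some $\theta>0$. Put $s=\theta/b$ and $\sigma=(1-\kappa)(1+1/a)s$. Uniformly in $N\ge1$ and $k\le\infty$,
\[
\delta_k(N)\asymp\max\Bigl\{N^{-\frac1{2+s}},\ N^{-\frac1{2+\sigma}},\
\min\Bigl[N^{-\frac1{2+\sigma+2/a}},\ \bigl(Nk^{4/a}\bigr)^{-\frac1{2+\sigma+2\kappa s/a}}\Bigr]\Bigr\}.
\]
In particular, $\delta_k(N)$ has the independent-data order $N^{-b/(2b+\theta)}$ if and only if
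\[
\kappa(a+1)\ge
\begin{cases}1+2\min(\kappa,\,b/\theta),&\text{for fixed } k<\infty,\\ 1,&\text{for }k=\infty.\end{cases}
\]
\end{coro}

For $\kappa\le b/\theta$, the finite-order condition reads $\kappa(a-1)\ge1$. When $\theta\le2b$, its boundary passes through the corner $(3,1/2)$ of the range considered by MT. Table \ref{tab1} shows what happens beyond that corner.

\begin{table}[ht]
\centering
\caption{Minimax rates for $b=1$ and $\theta=2$. Take $N=n$ at a fixed confidence level and $N=n/\ln n$ for almost complete convergence. The last column gives the smallest order of magnitude of $k$ for which $\delta_k(N)\asymp\delta_\infty(N)$.}\label{tab1}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
\hline
$a$&$\kappa$&fixed finite $k$&$k=\infty$&order needed\\\hline
$3$&$1/2$&$N^{-1/4}$&$N^{-1/4}$&$1$\\
$3$&$1/3$&$N^{-9/38}$&$N^{-1/4}$&$N^{1/24}$\\
$2$&$1/2$&$N^{-2/9}$&$N^{-1/4}$&$N^{1/16}$\\
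$2$&$1/4$&$N^{-4/19}$&$N^{-4/17}$&$N^{1/17}$\\\hline
\end{tabular}
\end{table}

The gap also occurs for $\kappa=1$, where the joint small ball probabilities in $\cL_k$ are within a constant factor of those of independent data. With $b=\theta=\kappa=1$ and $1<a<2$, the rate is $N^{-a/(2a+2)}$ at every fixed finite order and $N^{-1/3}$ at infinite order.

\section{Conclusion}\label{sec5}

For H\"older regression with bounded or Laplace errors and arithmetic mixing of rate $a>1$, we have determined how the minimax rate depends on the order of exogeneity. Conditioning the errors on two covariates, or on any fixed number of them, does not change the rate. Conditioning on the whole past can change its exponent, and the strictly exogenous class $\cL_\infty$ has that same improved rate. The upper bounds are attained by the reweighted estimator \eqref{eq:est}, with $a,b,\kappa,\Lambda$ and $\phi$ known. We have not treated adaptation to these quantities, or general unbounded errors.

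\section*{Appendix A: Auxiliary results}

When $h$ and $k$ are fixed, we abbreviate $\phi=\phi(h)$, $w=w_k(h)$, $V=V_k(h)$ and $B=B(x,h)$. Note that $\max(h^b,\phi^\kappa)\le w\le1$.

\paragraph{Lemmas} By the first lemma, it is enough to prove upper bounds for $\cP_k$ and lower bounds for $\cL_k$.

\begin{lemma}\label{l1}
Replacing each $Y_i$ by $\sgn Y_i$ maps $\cL_k$ into $\cP_k$ and $\cL_k(S)$ into $\cP_k(S)$, and preserves stationarity. Any estimator of the new regression function yields an estimator of the original one whose error is at most twice as large.
\end{lemma}

\begin{proof}
Let $G(t)=\sgn(t)(1-e^{-|t|})$. For $J$ as in \textbf{L2}, we have $E(\sgn Y_i\mid\chi_j,j\in J)=G(m(\chi_i))$. So the new regression function is $G\circ m$, and \textbf{B6} holds. On $[-1/2,1/2]$ we have $1/2\le G'\le1$, which gives \textbf{B2}. The new errors are bounded by $2$, the covariates are unchanged, and the mixing coefficients do not increase. For the last claim, project the estimator onto $G([-1/2,1/2])$ and apply $G^{-1}$.
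\end{proof}

The next two lemmas are the primal and dual sides of the approximation of OR.

\begin{lemma}\label{l2}
For $k\in\N$, the function $\Pi_k$ is a polynomial of degree at most $k-1$, and $0\le\Pi_k(t)\le\min(1,16/t^2)$ on $[0,k^2]$.
\end{lemma}

\begin{proof}
By the Chebyshev identity, $\sin^2q\vartheta=(1-\cos2q\vartheta)/2$ is a polynomial of degree $q$ in $\sin^2\vartheta$, and it has no constant term. Hence $\Pi_k$ has degree $2(q-1)\le k-1$. From $|\sin q\vartheta|\le\min(q\sin\vartheta,1)$ we get $\Pi_k(t)\le\min\{1,k^4/(q^4t^2)\}$, and $q\ge k/2$.
\end{proof}

\begin{lemma}\label{l3}
For $k\in\N$, let $\cT_k=\{2,3\}\cup\{j^2:j\in[k]\}$. There are nonzero numbers $(c_t)_{t\in\cT_k}$ and an absolute constant $C_0\ge1$ such that $\sum_tt|c_t|\le C_0$, and $\sum_tc_tp(t)=p(0)$ for every polynomial $p$ of degree at most $k+1$.
\end{lemma}

\begin{proof}
The set $\cT_k$ has $k+2$ points. Lagrange interpolation gives the identity with $c_t=\prod_{t'\in\cT_k\setminus\{t\}}t'/(t'-t)$. For $j\in[k]$,
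\[
\prod_{i\in[k]\setminus\{j\}}\frac{i^2}{|i-j|(i+j)}
=\frac{(k!)^2/j^2}{(j-1)!\,(k-j)!\cdot(k+j)!/(2j\cdot j!)}
=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2 .
\]
Therefore $|c_{j^2}|\le12/|(j^2-2)(j^2-3)|$, and $\sum_jj^2|c_{j^2}|$ is bounded uniformly in $k$. For $t\in\{2,3\}$ we have $|c_t|\le3\prod_{i\ge2}(1-3/i^2)^{-1}<\infty$.
\end{proof}

We now describe the processes used for the lower bounds. Fix $h$ with $\phi\le1/2$, and real numbers $A,L\ge1$. Let $m_+$ and $m_-$ satisfy \textbf{B2}, with
\begin{equation}\label{eq:mpm}
|m_\pm|\le\tfrac12,\qquad |m_+-m_-|\le(2/A)\,1_B .
\end{equation}
Let $\nu$ be a finitely supported law of a state $(\rho,\xi)\in[0,1]\times[-A,A]$. A hidden chain starts from $\nu$. At each later time, independently, it is refreshed by a new draw from $\nu$ with probability $1/L$, and otherwise it stays where it is.

Given the chain, the observations are independent. In state $(\rho,\xi)$, the covariate has $\mu$-density
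\[
g_\rho=\frac{\rho}{\phi}\,1_B+\frac{1-\rho}{1-\phi}\,1_{B^c}.
\]
Given that the covariate equals $u$, the response has density
\begin{equation}\label{eq:emit}
\frac{1+\xi}2f_+(y\mid u)+\frac{1-\xi}2f_-(y\mid u),\qquad f_\pm(y\mid u)=\tfrac12e^{-|y-m_\pm(u)|}.
\end{equation}
This is a probability density even when $|\xi|>1$. Indeed, $|\ln(f_+/f_-)|\le2/A$, so $|f_+-f_-|/(f_++f_-)\le\tanh(1/A)\le1/A$. The observed sequence is strictly stationary, and we call its law $P_\nu$.

\begin{lemma}\label{l4}
Let $\nu_+$ and $\nu_-$ be two state laws, with expectations $E_+$ and $E_-$. Suppose that:
\begin{enumerate}
\item[(i)] $E_\pm\rho=\phi$, and $E_\pm[(\xi\mp1)\rho^r]=0$ for all integers $1\le r\le k$;
\item[(ii)] either $L=1$, or each of $\nu_\pm$ satisfies $\var\rho\le\phi^{1+\kappa}$ and gives some point a mass of at least $1-(aL)^{-a}$.
\end{enumerate}
Then $P_\pm=P_{\nu_\pm}$ belongs to $\cL_k$ and has regression function $m_\pm$. For every Borel set $H$ and $i\ne j$,
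\begin{equation}\label{eq:pair}
\mu(H)^2\le P_\pm(\chi_i,\chi_j\in H)\le2\mu(H)^{1+\kappa}.
\end{equation}
Moreover, $\KL(P_+^n,P_-^n)\le(1+n/L)\KL(\nu_+,\nu_-)$.
\end{lemma}

\begin{proof}
\emph{Covariates.} Put $\Delta=\mu(H\mid B)-\mu(H\mid B^c)$. In state $(\rho,\xi)$ the covariate lies in $H$ with probability $\mu(H)+(\rho-\phi)\Delta$. Hence $\chi_i$ has law $\mu$, and
\[
P_\pm(\chi_i,\chi_j\in H)=\mu(H)^2+(1-1/L)^{|i-j|}\Delta^2\var\rho .
\]
As $\phi\le1/2$, we have $|\Delta|\le\min\{1,\mu(H)/\phi\}$, so $\Delta^2\le(\mu(H)/\phi)^{1+\kappa}$. Together with (ii), this proves \eqref{eq:pair}. It gives \textbf{B5} and the lower bound on $\Psi_{i,j}$.

\emph{Mixing.} If $L=1$, the observations are independent. In general, they are conditionally independent given the chain and each depends only on the current state, so $\beta(t)$ is at most the corresponding coefficient of the chain. By the Markov property, the latter is the $\nu$-average over starting states $z$ of the total variation distance between the $t$-step law and $\nu$. Thus, for $L>1$,
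\[
\beta(t)\le(1-1/L)^t\Bigl(1-\sum_z\nu(z)^2\Bigr)\le2e^{-t/L}(aL)^{-a}\le2t^{-a},
\]
where the last step uses $e^{-y}\le(a/y)^a$ for $y>0$.

\emph{Exogeneity.} Let $J$ be finite, with $i\in J$ and $\#J\le k$. Condition on the refresh times, which cut the sequence into independent runs. Let $J'$ be the part of $J$ in the run that contains $i$. The covariates indexed by $J\setminus J'$ are independent of that run. By \eqref{eq:emit}, the joint density of $Y_i$ and $(\chi_j)_{j\in J'}$ at $(y,(u_j))$ is
\[
f_\pm(y\mid u_i)\,E_\pm\prod_{j\in J'}g_\rho(u_j)
+\frac{f_+(y\mid u_i)-f_-(y\mid u_i)}2\,E_\pm\Bigl[(\xi\mp1)\prod_{j\in J'}g_\rho(u_j)\Bigr].
\]
If $u_i\notin B$, the second term vanishes because $f_+=f_-$ there. If $u_i\in B$, the product is a polynomial in $\rho$ of degree at most $k$ with no constant term, so the second term vanishes by (i). Hence $Y_i$ has conditional density $f_\pm(\cdot\mid\chi_i)$ given the refresh times and $(\chi_j)_{j\in J}$. This proves \textbf{L2} for $\epsilon_i=Y_i-m_\pm(\chi_i)$.

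\emph{Divergence.} Under both laws, the same kernel produces the observations from the refresh times and the draws. The refresh times have the same law, and the expected number of draws up to time $n$ is $1+(n-1)/L$. The claim follows from the chain rule and the data processing inequality.
\end{proof}

\begin{remark}\label{rem1}
Lemmas \ref{l1} and \ref{l4} hold for every $a>0$. Fix $h$, and fix $m_\pm$ as in \eqref{eq:mpm} with $A=1$ and $m_+(x)\ne m_-(x)$. For large $n$, take $L=n$ and $p=(an)^{-a}$. Let $\nu_\pm$ give mass $p$ to $(0,0)$ and mass $1-p$ to $(\phi/(1-p),\pm1)$. Then $\var\rho=\phi^2p/(1-p)$, and Lemma \ref{l4} applies with $k=\infty$. With probability at least $p/3$, the chain starts at $(0,0)$ and is not refreshed up to time $n$. On this event the data have the same law under both signs. So, under one of the signs, any estimator errs by at least $|m_+(x)-m_-(x)|/2$ with probability at least $p/6$. These probabilities are not summable if $a\le1$.
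\end{remark}

\paragraph{Propositions}

\begin{prop}\label{p1}
Let $P\in\cP_k$ and $0<h\le1$. The weights \eqref{eq:W} satisfy $0\le W_i\le I_i$ and
\[
EW_i\ge\frac{\phi}{2\Lambda},\qquad |E(W_i\epsilon_i)|\le\frac{h^b\phi}2 .
\]
If $D$ is a union of $M$ consecutive blocks, then
\[
\var\Bigl(\sum_{i\in D}W_i\Bigr)+\var\Bigl(\sum_{i\in D}W_i\epsilon_i\Bigr)\le CM\ell\phi^2V .
\]
\end{prop}

\begin{proof}
Lemma \ref{l2} gives $I_i1\{T_i=0\}\le W_i\le I_i$. By \textbf{B5} and \eqref{eq:ell},
\begin{equation}\label{eq:second}
P(I_i=1,\,T_i\ge1)\le(\ell-1)\Lambda\phi^{1+\kappa}\le\frac{w\phi}{2\Lambda}.
\end{equation}
Since $EI_i\ge\phi/\Lambda$ and $w\le1$, the bound on $EW_i$ follows.

For the bias there are three cases. If $\ell\le k^2<\infty$, then by Lemma \ref{l2} the weight $W_i$ is a linear combination of products $I_iI_{j_1}\cdots I_{j_r}$ with $r\le k-1$ and $j_1,\dots,j_r<i$. So $E(W_i\epsilon_i)=0$ by \textbf{B6}. If $k=\infty$, the same holds because $W_i$ is a function of $\chi_1,\dots,\chi_i$. Finally, let $\ell>k^2$. Then $w\phi^{-\kappa}>\ell-1\ge k^2$, which by \eqref{eq:V} forces $w=h^b$. As $E(I_i\epsilon_i)=0$, \textbf{B3} and \eqref{eq:second} give
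\[
|E(W_i\epsilon_i)|=|E(I_i1\{T_i\ge1\}\epsilon_i)|\le h^b\phi/2 .
\]

For the variances, let $Z_j$ be the sum over the $j$th block of either $W_i$ or $W_i\epsilon_i$. Successive visits in a block have $T_i=0,1,2,\dots$. By Lemma \ref{l2}, the total weight of a block is therefore at most $5+16\sum_{t\ge5}t^{-2}\le9$. Thus $|Z_j|\le9\Lambda$ and $EZ_j^2\le9\Lambda E|Z_j|\le C\ell\phi$. This bounds the variances and the covariances of adjacent blocks.

Put $Q=\ell^2\phi^{1+\kappa}$. For $t\ge1$, conditions \textbf{B1}, \textbf{B3} and \textbf{B5} bound $|\cov(Z_j,Z_{j+t+1})|$ by $CQ$. Inequality \eqref{eq:cov} and \textbf{B4} bound it by $C(t\ell)^{-a}$. Also,
\[
\sum_{t\ge1}\min\{Q,(t\ell)^{-a}\}\le\int_0^\infty\min\{Q,(t\ell)^{-a}\}\,dt=\frac a{a-1}\,\frac{Q^{1-1/a}}{\ell}.
\]
So the variance of the sum of $M$ consecutive $Z_j$ is at most
\[
CM\bigl(\ell\phi+Q^{1-1/a}/\ell\bigr)=CM\ell\phi^2\bigl(\phi^{-1}+\phi^{\kappa-1}Q^{-1/a}\bigr).
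\]
By \eqref{eq:ell}, $Q\ge cw^2\phi^{1-\kappa}$. Hence the last bracket is at most $CV$.
\end{proof}

\begin{prop}\label{p2}
There is $\eta\in(0,1/2]$, depending only on $a$, with the following property. Let $k\le\infty$ and $0<h\le1$ with $\phi(h)\le1/2$, and set $A=1/(\eta h^b)$. Then there are $L$, $\nu_+$ and $\nu_-$ that satisfy (i) and (ii) of Lemma \ref{l4}, and for which
\[
(1+n/L)\KL(\nu_+,\nu_-)\le\tau\qquad\text{whenever }\tau\ge1\text{ and }nh^{2b}\le\tau V_k(h).
\]
\end{prop}

\begin{proof}
With $C_0$ from Lemma \ref{l3}, put
\[
\gamma=\frac1{8C_0},\qquad C_1=1+\frac1\gamma,\qquad \eta=\frac1{2C_1\sqrt{1+a}} .
\]
We shall choose a background frequency $\rho_0$ and finitely many distinct burst frequencies $\rho_t$. Burst $t$ has a mass $\pi_t>0$ and a mean signal $\zeta_t$, with $\pi=\sum_t\pi_t\le1$ and
\begin{equation}\label{eq:zeta}
|\zeta_t|\le C_1/w .
\end{equation}
Because $w\ge h^b$, the numbers $y_t=\zeta_t/A$ then satisfy $|y_t|\le C_1\eta\le1/2$.

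Let $\nu_\pm$ give mass $1-\pi$ to $(\rho_0,0)$, mass $\pi_t(1\pm y_t)/2$ to $(\rho_t,A)$, and mass $\pi_t(1\mp y_t)/2$ to $(\rho_t,-A)$. In burst $t$ the mean of $\xi$ is $\pm\zeta_t$. For both signs, condition (i) therefore becomes
\begin{equation}\label{eq:match}
E\rho=\phi,\qquad\sum_t\pi_t(\zeta_t-1)\rho_t^r=(1-\pi)\rho_0^r\quad(1\le r\le k).
\end{equation}
Moreover,
\begin{equation}\label{eq:klnu}
\KL(\nu_+,\nu_-)=\sum_t\pi_ty_t\ln\frac{1+y_t}{1-y_t}\le3\eta^2h^{2b}\sum_t\pi_t\zeta_t^2 .
\end{equation}

\emph{Case 1: $V=1/\phi$.} Take $L=1$, $\rho_0=0$, and one burst with $\rho_1=1$, $\pi_1=\phi$ and $\zeta_1=1$. Then \eqref{eq:zeta}, \eqref{eq:match} and (ii) hold. By \eqref{eq:klnu},
\[
(1+n)\KL(\nu_+,\nu_-)\le3\eta^2(1+nh^{2b}/V)\le\tau .
\]

In the other two cases $V=\phi^{\kappa-1}(w^2\phi^{1-\kappa})^{-1/a}$. We shall arrange \eqref{eq:zeta}, \eqref{eq:match} and
\begin{equation}\label{eq:goal}
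\pi\le w^2\phi^{1-\kappa},\qquad\var\rho\le\phi^{1+\kappa}.
\end{equation}
This is enough. Indeed, (ii) then holds with $L=\max\{1,a^{-1}(w^2\phi^{1-\kappa})^{-1/a}\}$, and \eqref{eq:klnu} gives
\begin{align*}
(1+n/L)\KL(\nu_+,\nu_-)&\le\bigl\{1+an(w^2\phi^{1-\kappa})^{1/a}\bigr\}\,3C_1^2\eta^2h^{2b}\phi^{1-\kappa}\\
&\le3C_1^2\eta^2\bigl(1+anh^{2b}/V\bigr)\le\tau .
\end{align*}

\emph{Case 2: $V>1/\phi$ and $w=1$.} Take $\rho_0=0$ and one burst with $\rho_1=\phi^\kappa$, $\pi_1=\phi^{1-\kappa}$ and $\zeta_1=1$. Then \eqref{eq:match} holds for all $r\ge1$, and $E\rho^2=\phi^{1+\kappa}$. So \eqref{eq:zeta} and \eqref{eq:goal} hold as well.

\emph{Case 3: $V>1/\phi$ and $w<1$.} Now $k$ is finite and $k^2\phi^\kappa\le w$. Put $v=\phi^\kappa/(8w)$, so that $v\le1/(8k^2)$. For $t\in\cT_k$, define
\[
\rho_0=\phi\Bigl(1-\gamma w\sum_{t'\in\cT_k}|c_{t'}|\Bigr),\qquad
\rho_t=\rho_0+vt,\qquad
\pi_t=\frac{\gamma w\phi|c_t|}{vt},\qquad
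\zeta_t=1+\frac{(1-\pi)\rho_0c_t}{\pi_t\rho_t}.
\]
We have $0<\rho_0\le\phi\le1/2$ and $vt\le3/8$, so all frequencies lie in $[0,1]$. Next, $E\rho=\rho_0+\sum_t\pi_tvt=\phi$. Lemma \ref{l3} gives
\[
\pi\le\frac{\gamma C_0w\phi}{v}=w^2\phi^{1-\kappa}\le1,\qquad
\var\rho\le\sum_t\pi_t(vt)^2=\gamma w\phi v\sum_tt|c_t|\le\phi^{1+\kappa},
\]
which is \eqref{eq:goal}. Since $\pi_t\rho_t\ge\pi_tvt=\gamma w\phi|c_t|$, we have $|\zeta_t-1|\le1/(\gamma w)$, and \eqref{eq:zeta} follows. Finally, for $1\le r\le k$, apply Lemma \ref{l3} to the polynomial $t\mapsto(\rho_0+vt)^{r-1}$:
\[
\sum_t\pi_t(\zeta_t-1)\rho_t^r=(1-\pi)\rho_0\sum_tc_t(\rho_0+vt)^{r-1}=(1-\pi)\rho_0^r .
\]
This is \eqref{eq:match}.
\end{proof}

\section*{Appendix B: Main proofs}

Following Lemma \ref{l1}, we prove the upper bounds for $\cP_k$ and the lower bounds for $\cL_k$.

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
(a) Put $N=n/\tau$, $h=2h_k(N)$ and $R=\lceil16\tau\rceil\le17\tau$. Taking $N_0$ large makes $h$ as small as we wish, uniformly in $k$. By the definition of $h_k$, we have $V<Nh^{2b}$. Also $\ell\le2/\phi\le2V$, so $n/(2R\ell)\ge h^{-2b}/68\ge1$. Hence $M\ge1$ and $M\ell\ge n/(4R)\ge N/68$.

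For $r\in[R]$, let
\[
S_0=\frac1{M\ell\phi}\sum_{i\in D_r}W_i,\qquad S_1=\frac1{M\ell\phi}\sum_{i\in D_r}W_i\epsilon_i .
\]
By Proposition \ref{p1}, $ES_0\ge1/(2\Lambda)$ and $|ES_1|\le h^b/2$, and both variances are at most $CV/(M\ell)\le Ch^{2b}$. The weights are nonnegative and vanish when $\chi_i\notin B$. So, when $S_0>0$, \textbf{B2} gives $|\hat m_r-m(x)|\le\Lambda h^b+|S_1|/S_0$. By Chebyshev's inequality, for large enough $N_0$ and $C_2$,
\begin{equation}\label{eq:quarter}
P\bigl(|\hat m_r-m(x)|>C_2h^b\bigr)\le\tfrac14 .
\end{equation}

Let $F_r$ be the indicator of the event in \eqref{eq:quarter}. Compare the law of $(F_1,\dots,F_r)$ with the product of the laws of $(F_1,\dots,F_{r-1})$ and $F_r$. Their total variation distance is
\[
E\bigl|E(F_r\mid F_1,\dots,F_{r-1})-EF_r\bigr|\le2\alpha(M\ell),
\]
as one sees by splitting the expectation according to the sign of the difference. By induction, $(F_1,\dots,F_R)$ is within distance $2R\alpha(M\ell)$ of an independent vector with the same marginals. The median errs by more than $C_2h^b$ only if $\sum_rF_r\ge R/2$. By Hoeffding's inequality, this has probability at most
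\[
e^{-R/8}+2R\alpha(M\ell)\le e^{-2\tau}+C\tau N^{-a}.
\]
Since $h^b\le2\delta_k(N)$, part (a) follows.

(b) Put $h=h_k(n/\tau)/2$. Then $nh^{2b}\le\tau V_k(h)$, and $\phi(h)\le1/2$ if $N_0$ is large. Take $\eta$, $A$, $L$ and $\nu_\pm$ from Proposition \ref{p2}, and let
\[
m_\pm(u)=\pm\eta\bigl(h^b-d(u,x)^b\bigr)_+ .
\]
These functions satisfy \eqref{eq:mpm}. They satisfy \textbf{B2} because $|d(u,x)^b-d(u',x)^b|\le d(u,u')^b$ for $b\le1$. Lemma \ref{l4} yields stationary laws $P_\pm\in\cL_k$ with $\KL(P_+^n,P_-^n)\le\tau$ and $m_\pm(x)=\pm\eta h^b$. By \eqref{eq:BH}, applied to the test based on the sign of $\tilde m$,
\[
P_+\bigl(|\tilde m-m_+(x)|\ge\eta h^b\bigr)+P_-\bigl(|\tilde m-m_-(x)|\ge\eta h^b\bigr)\ge\tfrac12e^{-\tau}.
\]
It remains to note that $h^b\ge\delta_k(n/\tau)/2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
Take $\tau=\ln n$ and $N=n/\ln n$, with $n$ large. By Theorem \ref{thm1}(b), the terms of the second series are at least $1/(4n)$, so it diverges.

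For the first series, let $j_n$ be the least integer with $4^{j_n}\ge n$. If $h\le1$ and $Nh^{2b}>V_\infty(h)$, then $n\phi(h)>1$, and so $w_{2^{j_n}}(h)=1$ and $V_{2^{j_n}}(h)=V_\infty(h)$. Consequently
\begin{equation}\label{eq:top}
\delta_{2^{j_n}}(N)=\delta_\infty(N).
\end{equation}
For $0\le j\le j_n$, let $\mathcal I_j$ be the closed interval of radius $C\delta_{2^j}(N)$ about the estimator of Theorem \ref{thm1}(a) for order $2^j$. Let $\hat m_n^*$ be the midpoint of the last nonempty set among the intersections $\mathcal I_0\cap\dots\cap\mathcal I_j$.

Let $P\in\cP_k$, and let $j\le j_n$ be the largest index with $2^j\le k$. Then $P\in\cP_{2^i}$ for all $i\le j$. Hence $\mathcal I_0,\dots,\mathcal I_j$ all contain $m(x)$, except with probability at most
\[
(j_n+1)\{n^{-2}+C(\ln n)^{1+a}n^{-a}\}.
\]
This bound is summable because $a>1$. Outside the exceptional event, $\hat m_n^*\in\mathcal I_j$, so its error is at most $2C\delta_{2^j}(N)$. Finally, $\delta_{2^j}(N)\le4\delta_k(N)$. This follows from \eqref{eq:scale} if $j<j_n$, and from \eqref{eq:top} and $\delta_\infty\le\delta_k$ if $j=j_n$.
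\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Choose $0=n_0<n_1<n_2<\cdots$ so that the radii $r_j=h_k(n_j)/2$ satisfy
\[
\phi(r_1)\le\tfrac12,\qquad r_{j+1}^b\le r_j^b/2,\qquad n_{j-1}\phi(r_j)\to0 .
\]
For $z\in\{-1,1\}^\N$, define
\[
m_z=\sum_{j\ge1}z_j\psi_j,\qquad\psi_j(u)=\eta\bigl(r_j^b-\max\{d(u,x)^b,r_{j+1}^b\}\bigr)_+ .
\]
As functions of $d(u,x)^b$, the $\psi_j$ are $\eta$-Lipschitz and vary on nonoverlapping intervals. So $m_z$ satisfies \textbf{B2}, and $|m_z|\le\eta r_1^b\le1/2$.

Define a law $P_z$ under which the epochs $(n_{j-1},n_j]$ are independent. In epoch $j$, use Lemma \ref{l4} and Proposition \ref{p2} with $h=r_j$. Take for $m_\pm$ the functions obtained from $m_z$ by setting $z_j=\pm1$, and run the process whose sign is $z_j$. Every epoch then has regression function $m_z$. Independence between epochs preserves \textbf{B5}, \textbf{L1} and \textbf{L2}, so $P_z\in\cL_k$.

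Let $z$ and $z'$ differ only in coordinate $j$. In the earlier epochs, the hidden chains and the covariates have the same law under $P_z$ and $P_{z'}$, and the response densities \eqref{eq:emit} differ only for $u\in B(x,r_j)$. The laws of the first $n_{j-1}$ observations are therefore within total variation distance $n_{j-1}\phi(r_j)$. In epoch $j$, the divergence is at most $1$, by Proposition \ref{p2} with $\tau=1$. By \eqref{eq:BH} and independence,
\[
1-\TV\bigl(P_z^{n_j},P_{z'}^{n_j}\bigr)\ge\frac1{2e}-n_{j-1}\phi(r_j)\ge\frac16
\]
for all large $j$. Also $|m_z(x)-m_{z'}(x)|=2\psi_j(x)\ge\eta r_j^b$.

Put $p_j(z)=P_z(|\tilde m_{n_j}-m_z(x)|\ge\eta r_j^b/2)$. We have shown that $p_j(z)+p_j(z')\ge1/6$ for large $j$. If the coordinates of $z$ are independent fair signs, it follows that $Ep_j(z)\ge1/12$. The reverse Fatou lemma gives $E\limsup_jp_j(z)\ge1/12$, so $\limsup_jp_j(z)\ge1/12$ for some $z$. Since $r_j^b\ge\delta_k(n_j)/2$, the law $P_z$ has the required property.
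\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
By \textbf{U2} and \eqref{eq:pair}, the two laws in the proof of Theorem \ref{thm1}(b) belong to $\cL_k(S)$. Since $x\in S$, the divergence follows as in Corollary \ref{cor1}.

For the upper bound, take $\tau=\{1+C_S/(4b)\}\ln n$, with $h$ and $R$ as in Theorem \ref{thm1}(a). As $h^b\ge n^{-1/2}$, condition \textbf{U1} provides an $h$-net in $S$ with at most $C_Sn^{C_S/(2b)}$ points. Compute \eqref{eq:est} at each of them, and let $\hat m_n(u)$ be the value at a net point nearest to $u$. By \textbf{B2}, this last step adds at most $\Lambda h^b$ to the error.

Inequality \eqref{eq:quarter} holds at every net point. By induction on the segments, the joint law of the data in $D_1,\dots,D_R$ is within total variation distance $R\beta(M\ell)$ of the product of the $R$ segment laws. Apply Hoeffding's inequality and a union bound under that product. The probability that the error exceeds $C_2h^b$ at some net point is then at most
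\[
C_Sn^{C_S/(2b)}e^{-2\tau}+R\beta(M\ell)\le Cn^{-2}+C(\ln n)^{1+a}n^{-a}.
\]
This is summable, and $h^b\le C\delta_k(n/\ln n)$ by \eqref{eq:scale}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
Write $\delta=h^b$, so that $\phi(h)\asymp\delta^s$. Uniformly in $k$,
\[
V_k(h)\asymp\max\bigl\{\delta^{-s},\ \delta^{-\sigma},\ \min\bigl[\delta^{-\sigma-2/a},\ k^{-4/a}\delta^{-\sigma-2\kappa s/a}\bigr]\bigr\}.
\]
Solving $N\delta^2\le V_k(h)$ term by term gives the stated formula. For fixed finite $k$, the first term of that formula dominates exactly when $\sigma+(2/a)\min(1,\kappa s)\le s$. For $k=\infty$, it dominates exactly when $\sigma\le s$. Multiplying these inequalities by $a/s$ gives the two conditions.
\end{proof}

\section*{Appendix C: Notes on previous studies}

\noindent\textit{Related results}

\smallskip
The question comes from Appendix C of \cite{mt}, which explains why the argument of \cite{leulmi} needs more than $E(\epsilon_i\mid\chi_i)=0$. Both papers prove upper bounds for the local linear estimator. \cite{johannes} prove upper bounds for kernel regression in two models, one with noise independent of the design and one with only a conditional mean restriction. The interpolation between the two covariance bounds in Proposition \ref{p1} is standard in this literature.

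In linear regression it is known that the relation between noise and design matters. \cite{nagaraj} show that, with Markovian data, the minimax risk can depend on the mixing time in a way that it does not when the noise is independent. \cite{mikusheva} study the bias of least squares with many regressors when strict exogeneity fails. We know of no earlier minimax result for the intermediate orders of exogeneity.

\medskip
\noindent\textit{Origin of the tools}

\smallskip
Approximating the OR of $\ell$ bits takes degree of order $\sqrt\ell$ \citep{nisan}; see also the approximate inclusion--exclusion of \cite{linial}. This is the source of the factor $k^2$ in \eqref{eq:V}. The polynomial $\Pi_k$ is the classical Jackson kernel in an algebraic variable. Lemma \ref{l3} adapts the dual polynomial of \cite{spalek}, who builds on ideas of Buhrman and Szegedy and uses the squares together with the node $2$. We add the node $3$ to keep $\sum_tt|c_t|$ bounded, which is what \textbf{B5} requires.

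\cite{bogdanov} relate dual polynomials to pairs of laws with equal $k$-dimensional marginals. In statistics, the duality between polynomial approximation and moment matching is used by \cite{cai} and \cite{wu}, among others, to make two hypotheses hard to distinguish. Here the matched moments serve another purpose: they make each hypothesis exogenous of order $k$. The hypotheses are hard to distinguish because the bursts are rare.

Chains that either stay put or refresh are a standard source of mixing examples \citep{dmr}. Keeping one visit per block is the declustering device of extreme value theory. The median of separated estimates is classical; see \cite{lovas} for a treatment under strong mixing. The intersection of intervals in Corollary \ref{cor1} is a form of Lepski's method. The random signs and Fatou argument in Theorem \ref{thm2} follow the approach to individual lower rates of \cite{antos}.

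\end{document}
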